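# WHEN THE ALTERNATED INERTIAL RELAXED CQ ALGORITHM NEEDS BOUNDED SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Li established the weak convergence of an alternated inertial relaxed CQ algorithm for the multiple-sets split feasibility problem, assuming that all subdifferentials are bounded on bounded sets. For consistent problems with continuous convex constraints, we obtain the same conclusion, for the same algorithm and parameters, under a strictly weaker condition on proper subsystems of the constraints. We also determine exactly when boundedness can be omitted with no substitute. For the output constraints, this is possible if and only if the linear operator is compact. For the input constraints, or for all constraints at once, it is possible if and only if the input space is finite dimensional, or there is one input constraint and the operator has finite rank.

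**Keywords.** Alternated inertia; Multiple-sets split feasibility problem; Relaxed CQ algorithm; Unbounded subdifferential; Weak convergence.

## 1. Introduction

Let $A:\mathscr H_1\to\mathscr H_2$ be a bounded linear operator between real Hilbert spaces. The Multiple-Sets Split Feasibility Problem (MSSFP) of Censor et al. [1] asks for

$$x^*\in\bigcap_{i=1}^tC_i\quad\text{with}\quad Ax^*\in\bigcap_{j=1}^rQ_j. \tag{1.1}$$

Here $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le 0\}$, where $c_i$ and $q_j$ are continuous convex functions, and a solution is assumed to exist.

For $t=r=1$, Byrne [2] introduced the CQ algorithm. Yang [3] replaced its two sets by half-spaces built from subgradients, which gives

$$x^{k+1}=P_{C^k}\big(x^k-\alpha_kA^*(I-P_{Q^k})Ax^k\big).$$

Xu [4] and López et al. [5] studied this iteration in Hilbert spaces. An Armijo line search was used by Qu and Xiu [6] and Gibali et al. [7], and Shehu and Gibali [8] combined it with the alternated inertia of Mu and Peng [9]. Zhang and Li [10] extended that method to (1.1). Their weak convergence theorem [10, Theorem 3.1] is the closest earlier result.

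The results for relaxed methods in [4, 5, 7, 10] assume that the subdifferentials are bounded on bounded sets. Bounds on subgradients also appear in general feasibility theory, from [11] to the recent paper [12]. The assumption is automatic in finite dimensions, but in $\ell^2$ it already fails for the classical function $\sum_nx_n^{2n}$. Kiwiel [13] and Grimmer [14] avoid Lipschitz assumptions when minimizing one function, by taking normalized steps of prescribed length. Those results do not cover the relaxed CQ algorithm, in which a large subgradient can produce a negligible step while the other constraints keep moving the iterates.

We leave the algorithm of [10] and its parameter range unchanged and prove two results.

* Theorem 3.1 replaces boundedness by a regularity condition on those proper subsystems that contain all constraints with bounded subdifferentials. The condition is vacuous in the setting of [10]. For $t=r=1$, it holds if $c_1$ and $q_1\circ A$ each take a negative value, possibly at different points. It also holds for arbitrary $c_1$ and $A$ if $q_1(y)=\|y-y_0\|-\epsilon$ with $\epsilon\ge0$.
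* Theorem 3.2 shows that the bound on the $\partial q_j$ can be omitted for all problems exactly when $A$ is compact. The bound on the $\partial c_i$, or both bounds, can be omitted exactly when $\dim\mathscr H_1<\infty$, or $t=1$ and $A$ has finite rank.

Several ideas come from earlier work. Testing a subgradient against a ball around a solution is the device behind [13, 14]. The induction over subsystems follows Bauschke's use of innate regularity [15], and the last step of Theorem 3.1 is in the spirit of Dye and Reich [16]. Lemma 3.5 adapts Bruck's argument for even functions [17] and the minimal residual argument of [18]. Our counterexamples follow a weakly vanishing curve, as Hundal's does [19]. A Gaussian curve was used for such a purpose by Bauschke and Tung [20].

Section 2 collects the tools. Section 3 contains the algorithm and the two theorems. Section 4 gives the three examples needed for Theorem 3.2, and Section 5 concludes.

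## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $d(x,D)$ for the distance from $x$ to $D$, and $a_+=\max\{a,0\}$. The following facts are standard.

**Lemma 2.1.** [21] *Let $D$ be a nonempty closed convex subset of a Hilbert space.*

(i) *$P_D$ is nonexpansive and monotone, and $\langle x-P_Dx,z-P_Dx\rangle\le0$ for $z\in D$.*

(ii) *Let $\|w^k-z\|$ be nonincreasing for each $z\in D$. If all weak cluster points of $\{w^k\}$ lie in $D$, then $\{w^k\}$ converges weakly. If $\liminf d(w^k,D)=0$, it converges in norm.*

(iii) *A real-valued lower semicontinuous convex function on the whole space is continuous and weakly lower semicontinuous. Its subdifferential has nonempty values and is locally bounded, hence bounded on compact sets.*

Let $g_s$, $s\in J$, be finitely many continuous convex functions such that
$$S_J=\{x: g_s(x)\le0\text{ for all }s\in J\}\ne\emptyset .$$
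We call $J$ *well-posed* if $d(w^n,S_J)\to0$ for every bounded sequence with $\limsup g_s(w^n)\le0$ for all $s\in J$. The empty system is well-posed.

A function $g$ is *symmetric* if $g(2z_0-x)=g(x)$ for some $z_0$ and all $x$.

A bounded sequence $\{w^n\}$ *approaches* $s$ if there are points $v^n$ with $v^n-w^n\to0$ and $\limsup g_s(v^n)\le0$. Its weak cluster points then satisfy $g_s\le0$. The points $v^n$ may depend on $s$.

**Lemma 2.2.** (i) *If $J$ is well-posed and $\{w^n\}$ approaches every $s\in J$, then $d(w^n,S_J)\to0$.*

(ii) *If some point $z$ satisfies $g_s(z)<0$ for all $s\in J$, then $J$ is well-posed.*

*Proof.* For $z\in S_J$ and $\lambda\in(0,1)$, put $w^n_\lambda=(1-\lambda)w^n+\lambda z$. In (i), write
$$w^n_\lambda=(1-\lambda)v^n+\lambda\Big(z+\frac{1-\lambda}{\lambda}(w^n-v^n)\Big).$$
Convexity and continuity at $z$ give $\limsup g_s(w_\lambda^n)\le0$ for each $s\in J$. Hence $d(w_\lambda^n,S_J)\to0$.

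In (ii), if $\{w^n\}$ is bounded and $\limsup g_s(w^n)\le0$ for all $s\in J$, then $w_\lambda^n\in S_J$ for large $n$.

In both cases $\limsup d(w^n,S_J)\le\lambda\sup_n\|w^n-z\|$. Let $\lambda\to0$. □

## 3. Algorithm and its Convergence

At the point $x^k$, select $\xi_i^k\in\partial c_i(x^k)$ and $\eta_j^k\in\partial q_j(Ax^k)$, and put

$$C_i^k=\{x: c_i(x^k)+\langle\xi_i^k,x-x^k\rangle\le0\},\qquad Q_j^k=\{y:q_j(Ax^k)+\langle\eta_j^k,y-Ax^k\rangle\le0\}.$$

For fixed weights $\beta_j>0$, let $f_k(x)=\frac12\sum_j\beta_j\,d(Ax,Q_j^k)^2$. Its gradient $\nabla f_k=\sum_j\beta_jA^*(I-P_{Q_j^k})A$ is Lipschitz with constant $L=1+\|A\|^2\sum_j\beta_j$.

The hypotheses of [10] are these.

(A1) The set $S$ of solutions of (1.1) is not empty.

(A2) All $c_i$ and $q_j$ are real-valued, convex and weakly lower semicontinuous.

(A3) All $\partial c_i$ and $\partial q_j$ are bounded on bounded sets.

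To treat the constraints together, let $N=\{1,\dots,t+r\}$ and
$$(h_i,B_i)=(c_i,I),\qquad (h_{t+j},B_{t+j})=(q_j,A),\qquad g_s=h_s\circ B_s.$$
Let $T$ be the set of $s\in N$ such that $\partial h_s$ is bounded on $B_s(D)$ for every bounded $D\subset\mathscr H_1$. We replace (A3) by the following condition.

(A3′) Every $J$ with $T\subset J\subsetneq N$ is well-posed, or consists of one index $s$ with $g_s$ symmetric.

Under (A3) we have $T=N$, so (A3′) holds vacuously.

**Algorithm 3.1.** [10] Fix $\gamma>0$, $l,\mu\in(0,1)$ and $0\le\theta_k\le\theta<\frac{1-\mu}{1+\mu}$, with $\theta_k=0$ for even $k$. Choose $x^{-1}=x^0\in\mathscr H_1$. For $k\ge0$, put $[k]=(k\bmod t)+1$ and compute

$$\begin{aligned}\omega^k&=x^k+\theta_k(x^k-x^{k-1}),\\ \bar x^k&=P_{C^k_{[k]}}\big(\omega^k-\alpha_k\nabla f_k(\omega^k)\big),\\ x^{k+1}&=P_{C^k_{[k]}}\big(\omega^k-\alpha_k\nabla f_k(\bar x^k)\big),\end{aligned}$$

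where $\alpha_k$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which

$$\alpha_k\|\nabla f_k(\omega^k)-\nabla f_k(\bar x^k)\|\le\mu\|\omega^k-\bar x^k\|. \tag{3.1}$$

Only the numbering differs from [10]. A *run* is a sequence generated from any starting point with any selection of subgradients. The lemmas below assume (A1) and (A2) only.

**Lemma 3.1.** *The line search terminates, and $\min\{\gamma,\mu l/L\}\le\alpha_k\le\gamma$.*

*Proof.* Every trial value not exceeding $\mu/L$ satisfies (3.1). □

We split each step into the contributions of the constraints. Put

$$\begin{aligned}\pi_{[k]}^k&=(1+\theta_{k+1})\big(\omega^k-\alpha_k\nabla f_k(\bar x^k)-x^{k+1}\big),\\ \pi_{t+j}^k&=(1+\theta_{k+1})\alpha_k\beta_jA^*(I-P_{Q_j^k})A\bar x^k,\end{aligned}$$

and $\pi_i^k=0$ for the other $i\le t$. Checking even and odd $k$ separately gives

$$\omega^{k+1}=\omega^k+(1+\theta_{k+1})(x^{k+1}-\omega^k)=\omega^k-\sum_{s\in N}\pi_s^k. \tag{3.2}$$

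For $s\le t$, let $K_s=\{k:[k]=s\}$, $\zeta_s^k=\xi_s^k$ and $y_s^k=x^{k+1}$. For $s=t+j$, let $K_s=\{0,1,\dots\}$, $\zeta_s^k=\eta_j^k$ and $y_s^k=\bar x^k$. The formula for the projection onto a half-space shows that
$$\pi_s^k=\lambda_s^kB_s^*\zeta_s^k,\qquad \lambda_s^k\ge0,\qquad B_s^*\zeta_s^k\in\partial g_s(x^k).$$
If $g_s(z)\le0$, Lemma 2.1(i) gives

$$\langle\pi_s^k,y_s^k-z\rangle\ge\begin{cases}0,&s\le t,\\ \alpha_k\beta_j\,d(A\bar x^k,Q_j^k)^2,&s=t+j.\end{cases} \tag{3.3}$$

The next estimate refines [10, Lemma 3.2]. We need it also at points that are not solutions.

**Lemma 3.2.** *Let $\nu=1-\mu^2-\theta(1+\mu)^2>0$. For every $z\in\mathscr H_1$,*

$$\|\omega^{k+1}-z\|^2\le\|\omega^k-z\|^2-\nu\|\omega^k-\bar x^k\|^2-2\sum_{s\in N}\langle\pi_s^k,y_s^k-z\rangle. \tag{3.4}$$

*Proof.* Omit the index $k$, and write $x^+=x^{k+1}$ and $\vartheta=\theta_{k+1}$. Expanding the square gives
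$$\|x^+-z\|^2=\|\omega-z\|^2-\frac2{1+\vartheta}\sum_s\langle\pi_s,y_s-z\rangle+E,$$
where
$$\begin{aligned}E&=-\|\omega-x^+\|^2-2\alpha\langle\nabla f(\bar x),x^+-\bar x\rangle\\&=-\|\omega-\bar x\|^2-\|x^+-\bar x\|^2+2\langle\omega-\alpha\nabla f(\bar x)-\bar x,x^+-\bar x\rangle.\end{aligned}$$
By Lemma 2.1(i) and (3.1), the last inner product is at most $\mu\|\omega-\bar x\|\|x^+-\bar x\|$. Thus $E\le-(1-\mu^2)\|\omega-\bar x\|^2$.

Nonexpansiveness and (3.1) also give
$$\|x^+-\bar x\|\le\mu\|\omega-\bar x\|,\qquad\|x^+-\omega\|\le(1+\mu)\|\omega-\bar x\|. \tag{3.5}$$
To finish, insert these estimates into the following consequence of (3.2):
$$\|\omega^{k+1}-z\|^2=(1+\vartheta)\|x^+-z\|^2-\vartheta\|\omega-z\|^2+\vartheta(1+\vartheta)\|x^+-\omega\|^2.\qquad\square$$

**Lemma 3.3.** *Let $D_k$ be the diameter of $\{x^k,\omega^k,\bar x^k,x^{k+1},\omega^{k+1}\}$.*

(i) *For $z\in S$, the sequence $\|\omega^k-z\|$ is nonincreasing, and $\sum_k\langle\pi_s^k,y_s^k-z\rangle<\infty$ for each $s$. Moreover, $\sum_kD_k^2<\infty$.*

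(ii) *There are $\varepsilon_k\to0$ with $g_s(x^k)\le\varepsilon_k\|\zeta_s^k\|$ for all $s$ and $k\in K_s$.*

(iii) *If $\{\omega^k\}$ converges in norm, its limit lies in $S$.*

*Proof.* Part (i) follows from (3.2)–(3.5) and $\omega^k-x^k=\theta_k(x^k-\omega^{k-1})$ for $k\ge1$.

For $s=[k]$, the inclusion $x^{k+1}\in C_s^k$ gives $g_s(x^k)\le D_k\|\zeta_s^k\|$. For $s=t+j$,
$$g_s(x^k)\le\|\zeta_s^k\|\,d(Ax^k,Q_j^k)\le\|\zeta_s^k\|\big(\|A\|D_k+d(A\bar x^k,Q_j^k)\big).$$
The last distance tends to zero by (i), (3.3) and Lemma 3.1. This proves (ii).

In (iii), $\{x^k\}$ has the same limit. Hence the $\zeta_s^k$ are bounded by Lemma 2.1(iii), and (ii) applies. □

The next lemma is the key to the proof. At every visit, a constraint either is almost satisfied or contributes a term of an absolutely convergent series.

**Lemma 3.4.** *There are sets $G_s\subset K_s$, with $G_s=K_s$ for $s\in T$, such that $g_s(x^k)_+\to0$ along $G_s$ whenever $G_s$ is infinite, and*
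$$\sum_{k\notin G_s}\|\pi_s^k\|<\infty .$$

*Proof.* For $s\in T$, use Lemma 3.3(ii). Let $s\notin T$ and $z\in S$. Choose $\delta>0$ such that $h_s\le1$ on the closed ball of radius $\delta$ about $B_sz$, and put
$$G_s=\{k\in K_s: g_s(x^k)\le0\ \text{ or }\ \|\zeta_s^k\|\le2/\delta\}.$$
The first assertion again follows from Lemma 3.3(ii).

Let $k\in K_s\setminus G_s$ and $\zeta=\zeta_s^k$. The subgradient inequality, tested at $B_sz+\delta\zeta/\|\zeta\|$, yields
$$\langle\zeta,B_s(x^k-z)\rangle\ge\delta\|\zeta\|-1+g_s(x^k)\ge\tfrac\delta2\|\zeta\|.$$
Since $y_s^k-x^k\to0$, all large such $k$ satisfy
$$\langle\pi_s^k,y_s^k-z\rangle\ge\tfrac\delta4\lambda_s^k\|\zeta_s^k\|.$$
The left side is summable, and $\|\pi_s^k\|\le\|B_s\|\lambda_s^k\|\zeta_s^k\|$. □

Put $e_k=\sum_s\sum_{i\ge k,\,i\notin G_s}\|\pi_s^i\|$, so that $e_k\to0$, and let $M=\sup_{s,k}\|y_s^k\|$. Suppose that the interval $[k,k')$ meets no $G_s$ with $s\notin J$. Summing (3.4), and using (3.3) for $s\in J$, we obtain

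$$\|\omega^{k'}-z\|^2\le\|\omega^k-z\|^2+2(M+\|z\|)e_k\qquad(z\in S_J). \tag{3.6}$$

**Lemma 3.5.** *If $g_s$ is symmetric and $G_{s'}$ is finite for all $s'\ne s$, then $\{\omega^k\}$ converges in norm.*

*Proof.* The centre $z_0$ minimizes $g_s$, so $g_s(z_0)\le0$. By Lemma 3.4, $\sum_k\|\pi^k_{s'}\|<\infty$ for $s'\ne s$. Therefore (3.3) and (3.4) show that $\|\omega^k-z_0\|$ converges and that $\sum_k\langle\pi_s^k,y_s^k-z_0\rangle<\infty$.

By (3.2) and Lemma 3.3(i), both $\|\pi_s^k\|$ and $\|y_s^k-x^k\|$ are square summable. Hence $a_k=\langle\pi_s^k,x^k-z_0\rangle$ is absolutely summable.

Given $k<k'$, choose $j\in[k,k']$ minimizing $g_s(x^j)$. For $i\in[k,k']$, the subgradient inequality at $x^i$, tested at $x^j$ and $2z_0-x^j$, gives
$$|\langle\pi_s^i,x^j-z_0\rangle|\le a_i.$$
Use (3.2) and $x^j-\omega^j\to0$. For $n\in\{k,k'\}$, we get $\langle\omega^j-\omega^n,\omega^j-z_0\rangle\to0$ as $k\to\infty$, uniformly in $k'$. Consequently,
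$$\|\omega^n-\omega^j\|^2=\|\omega^n-z_0\|^2-\|\omega^j-z_0\|^2+2\langle\omega^j-\omega^n,\omega^j-z_0\rangle\to0,$$
and $\{\omega^k\}$ is a Cauchy sequence. □

**Theorem 3.1.** *Under (A1), (A2) and (A3′), every run of Algorithm 3.1 converges weakly to a point of $S$.*

*Proof.* It suffices to consider $\{\omega^k\}$. By Lemma 3.3(iii), we may assume that this sequence does not converge in norm. It approaches every $s\in T$, because $G_s=K_s$ has bounded gaps and $D_k\to0$.

*Step 1.* Let $J\subsetneq N$ be well-posed, and let $\{\omega^{k_n}\}$, with $k_n\to\infty$, approach every index in $J$. We show that a subsequence also approaches an index outside $J$.

Put $z^n=P_{S_J}\omega^{k_n}$. By Lemma 2.2(i), $z^n-\omega^{k_n}\to0$. Let $k_n'\le\infty$ be the first element of $\bigcup_{s\notin J}G_s$ that is at least $k_n$. By (3.6),
$$\sup\{\|\omega^k-z^n\|:k_n\le k\le k_n',\ k<\infty\}\to0.$$
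If $k_n'=\infty$ for infinitely many $n$, then $\{\omega^k\}$ is Cauchy, which was excluded. So, along a subsequence, $k_n'\in G_s$ for a fixed $s\notin J$. Since $x^{k_n'}-\omega^{k_n}\to0$, this subsequence approaches $s$.

*Step 2.* Let $\omega^{k_n}\rightharpoonup\hat x$. Start with $J=T$ and apply Step 1 as long as possible. By (A3′), we reach a subsequence that approaches all of $N$, or that approaches an index $s$ with $g_s$ symmetric. In the first case $\hat x\in S$.

If the original sequence approaches two different indices, we can include both in the initial set $J$. The process then cannot stop at a singleton, so it reaches $N$. Thus

$$\omega^{k_n}\rightharpoonup\hat x\ \text{ and }\ \{\omega^{k_n}\}\text{ approaches two indices}\quad\Longrightarrow\quad\hat x\in S. \tag{3.7}$$

*Step 3.* It remains to consider a sequence $\omega^{k_n}\rightharpoonup\hat x$ that approaches an index $s$ with $g_s$ symmetric. Then $g_s(\hat x)\le0$. By Lemma 3.5, the set $\bigcup_{s'\ne s}G_{s'}$ is infinite. Let $k_n'$ be its first element that is at least $k_n$.

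If $[k_n,k_n')$ misses $G_s$, then $\|\omega^{k_n'}-\omega^{k_n}\|\le e_{k_n}$ by (3.2). Otherwise, its last element $j_n$ in $G_s$ satisfies $\|\omega^{k_n'}-x^{j_n}\|\le e_{k_n}+D_{j_n}$. Hence $\{\omega^{k_n'}\}$ approaches $s$. After passing to a subsequence, it also approaches some $s'\ne s$ and converges weakly to a point $x^*$. By (3.7), $x^*\in S$.

The function $\Psi(x)=\|x-\hat x\|^2-\|x-x^*\|^2$ is continuous and affine. Apply (3.6) with $J=\{s\}$ and $z=\hat x$. Since $\|\omega^k-x^*\|$ converges,
$$\Psi(\omega^{k_n'})\le\Psi(\omega^{k_n})+o(1).$$
In the limit, $\|x^*-\hat x\|^2\le-\|x^*-\hat x\|^2$. So $\hat x=x^*\in S$.

All weak cluster points therefore lie in $S$, and Lemma 2.1(ii) completes the proof. □

**Corollary 3.1.** *Under (A1) and (A2), every run converges weakly to a solution in each of the following cases.*

(i) *$A$ is compact and the $\partial c_i$ are bounded on bounded sets. This includes the case $\dim\mathscr H_1<\infty$.*

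(ii) *$t=1$ and $A$ has finite rank.*

(iii) *Any $t+r-1$ of the strict inequalities $g_s(x)<0$ have a common solution.*

(iv) *$t=r=1$, and $q_1(y)$ is $\|y-y_0\|-\epsilon$ or $\|y-y_0\|^2-\epsilon^2$, where $\epsilon\ge0$.*

*Proof.* In (i), Lemma 2.1(iii) gives $T=N$. Case (iii) follows from Lemma 2.2(ii).

In (ii) and (iv), $T$ contains $J=\{2,\dots,r+1\}$, so only this subsystem has to be checked. In (ii), both its functions and $d(\cdot,S_J)$ depend only on the component of $x$ in the finite dimensional space $(\ker A)^\perp$. By compactness, $J$ is well-posed.

In (iv), Lemma 2.2(ii) applies unless $g_2\ge0$. In that case a solution $z$ minimizes $\|Ax-y_0\|$. Then $\|Ax-y_0\|^2=\|A(x-z)\|^2+\epsilon^2$, so $g_2$ is symmetric. □

Cases (ii)–(iv) allow, for instance, $c_1(x)=\sum_nx_n^{2n}-1$ on $\ell^2$. Thus (A3′) is strictly weaker than (A3).

We now show that (i) and (ii) are best possible. Call the algorithm *reliable* on a class of problems if every run on every problem in the class converges weakly to a solution.

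**Theorem 3.2.** *Fix $\mathscr H_1,\mathscr H_2,A,t,r$, the weights $\beta_j$ and any parameters allowed in Algorithm 3.1. Consider the problems satisfying (A1) and (A2).*

(i) *The algorithm is reliable on those whose $\partial c_i$ are bounded on bounded sets if and only if $A$ is compact.*

(ii) *The following statements are equivalent:*

* *(a) the algorithm is reliable on all these problems;*
* *(b) it is reliable on those whose $\partial q_j$ are bounded on bounded sets;*
* *(c) $\dim\mathscr H_1<\infty$, or $t=1$ and $A$ has finite rank.*

*Proof.* Corollary 3.1 gives sufficiency in (i) and the implication (c)⇒(a). Clearly (a)⇒(b). Necessity in (i) is Example 4.1 below. If (c) fails, then either $\dim\mathscr H_1=\infty$ and $t\ge2$, or $A$ has infinite rank. Examples 4.2 and 4.3, respectively, show that (b) fails. □

## 4. Examples

The failures in Theorem 3.2 cannot occur in finite dimensions, so our examples are analytic rather than numerical. Each uses an infinite dimensional closed subspace $V\subset\mathscr H_1$ and a unit vector $z\perp V$. We construct a problem with $z\in S$ and $0\notin S$, together with a run $x^k\rightharpoonup0$.

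We prescribe the half-spaces first and the functions afterwards. This is legitimate because, if a continuous affine minorant $\chi$ of a constraint function touches it at the current point, then $\{\chi\le0\}$ is an admissible half-space there.

**A polygon.** The space $V$ contains an isometric copy of $L^2(\mathbf R)$. The functions $y\mapsto(4/\pi)^{1/4}\exp(-2(y-\phi)^2)$ therefore give unit vectors $\Gamma(\phi)\in V$ with
$$\langle\Gamma(\phi),\Gamma(\psi)\rangle=\exp(-(\phi-\psi)^2),\qquad\Gamma(\phi)\rightharpoonup0\quad(\phi\to\infty).$$
Put $\Delta_n=1/(n+1)$, $\phi_0=0$, $\varrho_0=1$, and
$$\phi_{n+1}=\phi_n+\Delta_n,\qquad\varrho_{n+1}=\varrho_n\exp(-2\Delta_n^2),\qquad\psi_n=\phi_n+\tfrac32\Delta_n .$$
Define
$$p^n=\varrho_n\Gamma(\phi_n),\qquad u^n=\Gamma(\psi_n),\qquad \ell_n=\|p^n-p^{n+1}\|,\qquad b^n=(p^n-p^{n+1})/\ell_n.$$
Then $p^n\rightharpoonup0$, $u^n\rightharpoonup0$ and $3\delta:=\inf_n\langle u^n,p^n\rangle>0$.

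Given $\epsilon_n>0$, let $U_n$ be the closed $\epsilon_n$-neighbourhood of $[p^n,p^{n+1}]$ in $V$. The symbols $\tilde b^n$ and $\tilde u^n$ stand for arbitrary vectors of $V$ within $\epsilon_n$ of $b^n$ and $u^n$, with $\|\tilde b^n\|=1$.

**Lemma 4.1.** *We have $u^n\perp b^n$. One can choose $\frac12\ge\epsilon_n\downarrow0$ so that, for all $n$ and all $i\ge n+2$:*

(a) *$\langle\tilde b^n,\tilde b^{n+1}\rangle\ge\frac12\langle b^n,b^{n+1}\rangle>0$ and $\langle\tilde b^n,\tilde u^{n+1}\rangle<0$;*

(b) *$\langle\tilde b^n,x-p^{n+1}\rangle<0$ for $x\in U_i$;*

(c) *$\langle\tilde u^i,y-x\rangle<0$ for $y\in U_n$ and $x\in U_i$;*

(d) *$\langle\tilde u^n,x\rangle\ge2\delta$ for $x\in U_n$.*

*Proof.* Direct calculation gives
$$\langle\Gamma(\psi),p^{n+1}\rangle=\exp\big(2\Delta_n(\psi-\psi_n)\big)\langle\Gamma(\psi),p^n\rangle.$$
So $\langle\Gamma(\psi),b^n\rangle$ has the sign of $\psi_n-\psi$. Since $\phi_{n+1}<\psi_n\le\phi_{n+2}<\psi_{n+1}$,
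$$\langle b^n,p^{n+1}\rangle>0\ge\langle b^n,p^i\rangle\quad(i\ge n+2),\qquad\langle b^n,u^n\rangle=0>\langle b^n,u^i\rangle\quad(i>n).$$
These relations and the definition of $\delta$ give (a)–(d), with strict inequalities, when all $\epsilon_n$ are zero.

For fixed $n$, the margins are uniform in $i$. In (b), the margin is at least $\langle b^n,p^{n+1}\rangle$. In (c), it is at least $\langle u^i,p^i-p^{n+1}\rangle$, which is positive and has lower limit at least $3\delta$. If $\epsilon_i\le\epsilon_n$ for $i\ge n$, the perturbations are $O(\epsilon_n)$. Hence the $\epsilon_n$ can be chosen successively. □

Any two vectors of type $\tilde b^n$ have inner product at least $\frac12$. All $U_n$ lie in the ball of radius $2$ about $0$.

We say that $\{x^k\}$ *follows the polygon* if there are indices $0=k_0<k_1<\cdots$ with the following property. In *stage* $n$, that is, for $k_n\le k<k_{n+1}$, we have $x^k\in U_n$, and $x^k-x^{k+1}$ is a positive multiple of some $\tilde b^n$. Then $x^k\rightharpoonup0$, and (a) and (c) give

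$$\langle\tilde u^n,x^i-x^{k_n}\rangle<0\qquad(i<k_n). \tag{4.1}$$

This inequality uses only the iterates up to $x^{k_n}$.

**Lemma 4.2.** *Let $y^k,v^k\in V$ satisfy $v^k\rightharpoonup0$ and $\langle v^k,y^k\rangle\ge2\delta$. Let $0<d_k\le\delta$, and suppose that*
$$\varphi_k(x)=\langle v^k,x-y^k\rangle+d_k$$
*satisfies $\varphi_k(y^i)\le0$ for $i<k$. Then there are a continuous convex function $h$ on $\mathscr H_1$ and numbers $M_k>0$ such that $h(z)=0$, $h(0)=1$, and $M_k\varphi_k\le h$ with equality at $y^k$.*

*Proof.* Choose $M_k$ recursively so that $M_kd_k\ge\|y^k-z\|$ and $M_kd_k\ge M_i\varphi_i(y^k)$ for $i<k$. Put
$$h(x)=\max\Big\{\|x-z\|,\ \sup_kM_k\varphi_k(x)\Big\}.$$
We have $\varphi_k(x)\le\langle v^k,x\rangle-\delta$, and $\{v^k\}$ is bounded and weakly null. Hence every point has a neighbourhood on which all but finitely many $\varphi_k$ are negative. So $h$ is finite and continuous. The stated values follow from the construction. □

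**Example 4.1.** *If $A$ is not compact, the algorithm can fail with Lipschitz $c_i$.*

By the spectral theorem for $A^*A$, the operator $A$ is bounded below on an infinite dimensional closed subspace $W$. Choose a bounded linear $F:\mathscr H_2\to W$ with $FA=I$ on $W$, a unit vector $z\in W$, and $V=W\cap z^\perp$. Prescribe
$$x^{2n}=p^n,\qquad x^{2n+1}=\tfrac12(p^n+p^{n+1})+\sigma_nu^n,\qquad0<\sigma_n<\tfrac12\epsilon_n\ell_n.$$
The corresponding inertial points satisfy
$$\omega^{2n+1}-x^{2n+2}=\tfrac12(1-\theta_{2n+1})\ell_nb^n+(1+\theta_{2n+1})\sigma_nu^n.$$
For small $\sigma_n$, the sequence follows the polygon with $k_n=2n$. Moreover, in stage $n$, the unit vector $w^k$ in the direction of $\omega^k-x^{k+1}$ is of type $\tilde b^n$.

Put $\chi_k(x)=\kappa_k\langle w^k,x-x^{k+1}\rangle$ with $\kappa_k\in(0,1]$. Then $\chi_k(x^k)>0$. By (a), $\chi_k$ decreases along stages $n$ and $n+1$; in particular $\chi_k(p^{n+1})\le0$. Together with (b), this gives $\chi_k(x^i)\le0$ for all $i>k$.

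Choose $\kappa_k$ recursively so small that $\chi_k(x^i)\le\chi_i(x^i)$ for $i<k$. Then $c=\sup_k\chi_k$ is Lipschitz, $\chi_k$ touches $c$ at $x^k$, and $c(z)=c(0)\le0$. The half-space $C^k=\{\chi_k\le0\}$ satisfies $P_{C^k}\omega^k=x^{k+1}$.

Next put $v^{2n}=u^n+\epsilon_nb^n$ and $v^{2n+1}=u^n$. The bounds on $\sigma_n$ and (4.1) give
$$\langle v^k,x^i-x^k\rangle<0\qquad\text{for }i<k\text{ and for }i=k+1.$$
For small $d_k$, Lemma 4.2 applies with $y^k=x^k$, and also $\varphi_k(x^{k+1})\le0$. Take $c_i=c$ and $q_j=h\circ F$ for all $i,j$. Then $z\in S$ and $0\notin S$. The half-space $Q^k=\{\varphi_k\circ F\le0\}$, with normal $\eta=F^*v^k$, is admissible at $Ax^k$ and contains $Ax^{k+1}$.

It remains to check that the prescribed sequence is a run. We have $\bar x^k=P_{C^k}(\omega^k-\lambda A^*\eta)$ for some $\lambda\ge0$. Monotonicity of $P_{C^k}$ gives $\langle\eta,A\bar x^k\rangle\le\langle\eta,Ax^{k+1}\rangle$. Hence $A\bar x^k\in Q^k$ and $\nabla f_k(\bar x^k)=0$. The algorithm therefore returns $P_{C^k}\omega^k=x^{k+1}$. □

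**Example 4.2.** *If $\dim\mathscr H_1=\infty$ and $t\ge2$, the algorithm can fail with all functions except $c_1$ Lipschitz.*

Take any unit vector $z$ and $V=z^\perp$. Let $q_j\equiv-1$ for all $j$, and $c_i\equiv-1$ for $i\ge3$. Then $\nabla f_k=0$. For small $d_n$, inequality (4.1), applied to the vertices, allows us to use Lemma 4.2 with $y^n=p^n$ and $v^n=u^n$. Let $c_1=h$.

Start at $x^0=p^0$, and suppose that $x^k=\omega^k=p^n$ for $k=nt$. Then
$$x^{k+1}=p^n-d_nu^n,\qquad\omega^{k+1}=p^n-(1+\theta_{k+1})d_nu^n.$$
Prescribe
$$x^{k+2}=\omega^{k+1}+\frac{p^{n+1}-\omega^{k+1}}{1+\theta_{k+2}}.$$
By (3.2), $\omega^{k+2}=p^{n+1}$. If $t=2$, then $k+2$ is even. If $t>2$, the remaining projections of the cycle are identities. In either case $x^{k+t}=\omega^{k+t}=p^{n+1}$.

We now construct $c_2$. Let $w^n$ be the unit vector in the direction of $\omega^{k+1}-p^{n+1}$, and put
$$\kappa_0=1,\qquad\kappa_{n+1}=\kappa_n\ell_n/12,\qquad\chi_n(x)=\kappa_n\langle w^n,x-x^{k+2}\rangle.$$
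The projection of $\omega^{k+1}$ onto $\{\chi_n\le0\}$ is $x^{k+2}$, and $\chi_n(x)\le\kappa_n\langle w^n,x-p^{n+1}\rangle$.

Take $d_n$ so small that the points of the cycle lie in $U_n$, that $w^n$ is of type $\tilde b^n$, and that
$$\chi_n(x^{k+1})\ge\kappa_n\ell_n/3,\qquad\kappa_{n-1}d_n\le\kappa_n\ell_n/3\quad(n\ge1\text{ in the second inequality}).$$
At the point $x^{k+1}$ we then have:

* $\chi_i\le4\kappa_{n+1}=\kappa_n\ell_n/3$ for $i>n$;
* $\chi_{n-1}\le\kappa_{n-1}d_n$;
* $\chi_i<0$ for $i\le n-2$, by (b).

Thus $\chi_n$ touches the Lipschitz function $c_2=\sup_i\chi_i$ at $x^{k+1}$. Also $c_2(z)=c_2(0)\le0$, by (b) and $p^i\rightharpoonup0$. We have obtained a run with $x^k\rightharpoonup0\notin S$, although $z\in S$. □

In the last example, the output constraint drives the iterates, and each edge takes many steps. The following lemma describes one edge.

**Lemma 4.3.** *Let $b=A^*\eta$ and $u$ be orthonormal, and let $R(x)=\langle b,x-p\rangle$. Start at an even index $k_*$ with $R(x^{k_*})>0$. Let $\tau>0$ be sufficiently small and $0<\tau_{k_*}<\tau_{k_*+1}<\cdots<\tau$. Apply the formulas of Algorithm 3.1 with*
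$$Q_j^k=\{y:\langle\eta,y-Ap\rangle\le0\},\qquad C_{[k]}^k=\{x:\langle u-\tau_kb,x-x^k\rangle+d_k\le0\},$$
*where the $d_k>0$ are chosen successively and sufficiently small. Then $R(x^k)$ decreases strictly to $0$, and*
$$x^k-x^{k+1}=s_k(b+\sigma_ku),\qquad s_k>0,\quad\tau_k<\sigma_k<\tau_{k+1}. \tag{4.2}$$

*Proof.* We have $\alpha_k\nabla f_k(x)=\lambda R(x)_+b$, where $\lambda=\alpha_k\sum_j\beta_j/\|\eta\|^2$. By the proof of Lemma 3.1, $\lambda$ lies in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. The constants in $O(\cdot)$ below depend only on this interval.

Assume inductively that $R(x^k)>0$ and
$$\omega^k=x^k-s(b+\sigma u),\qquad0\le s\le\tfrac12R(x^k),\quad0\le\sigma\le\tau_k. \tag{4.3}$$
For even $k$, (4.3) holds with $s=0$. Put $\rho=R(\omega^k)$, so that $\rho>0$ and $\rho\ge s$, and take $d_k\le\tau\rho$.

For $a\ge0$, the affine function defining $C_{[k]}^k$ has the positive value $(\tau_k-\sigma)s+\tau_ka+d_k$ at $\omega^k-ab$. So this point is outside $C^k_{[k]}$, at distance at most $\tau(2\rho+a)$. In particular,
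$$\bar x^k=\omega^k-\lambda\rho b+O(\tau\rho),\qquad R(\bar x^k)=(1-\lambda+O(\tau))\rho.$$
Condition (3.1) gives $\lambda(\rho-R(\bar x^k)_+)\le\mu\lambda\rho+O(\tau\rho)$. For small $\tau$, it follows that $R(\bar x^k)\ge(1-\mu-O(\tau))\rho>0$. The second projection then gives
$$R(x^{k+1})=\rho-\lambda R(\bar x^k)+O(\tau\rho).$$
Since $\lambda(1-\lambda)\le\frac14$, for $\tau$ small independently of $k$ we obtain
$$\tfrac23\rho\le R(x^{k+1})\le(1-\kappa)\rho,\qquad\kappa=\tfrac12\lambda_-(1-\mu).$$
Thus $R(x^k)$ decreases geometrically, and $s_k=R(x^k)-R(x^{k+1})\ge\kappa\rho$.

The point $x^{k+1}$ lies in $x^k+\operatorname{span}\{b,u\}$ and on the boundary of $C^k_{[k]}$. Hence $\sigma_k=\tau_k+d_k/s_k$, and (4.2) holds if also $d_k<\kappa\rho(\tau_{k+1}-\tau_k)$. Finally, if $k$ is even, then $s_k\le\rho/3\le R(x^{k+1})/2$. This gives (4.3) at $k+1$. □

**Example 4.3.** *If $A$ has infinite rank, the algorithm can fail with Lipschitz $q_j$, for every $t\ge1$.*

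Choose a unit vector $z\in\operatorname{ran}A^*$ and put $V=\overline{\operatorname{ran}A^*}\cap z^\perp$. Then $V\cap\operatorname{ran}A^*$ is dense in $V$.

Let $\epsilon_n'=\epsilon_n\ell_n/8$. Call a pair $(x,b)\in V\times V$ with $\|b\|=1$ *suitable for stage $n$* if, with $R(x)=\langle b,x-p^{n+1}\rangle$,
$$\|x-p^n\|<\epsilon_n',\quad\|b-b^n\|<\epsilon_n/4,\quad R(x)>0,\quad\|x-R(x)b-p^{n+1}\|<\epsilon_{n+1}'.$$
These conditions are open. If $x$ satisfies the first one, the direction $b$ of $x-p^{n+1}$ satisfies the others. Hence some $b\in V\cap\operatorname{ran}A^*$ does too.

Start with $x^0=p^0$, a suitable $b=A^*\eta^0$, and $\kappa_0=1/\|\eta^0\|$. Suppose that stage $n$ begins at an even index $k_n$ with a suitable pair $(x^{k_n},b)$, where $b=A^*\eta^n$. Put
$$R_n(x)=\langle\eta^n,Ax-Ap^{n+1}\rangle,\qquad\chi_n=\kappa_nR_n.$$
Let $u$ be the normalized projection of $u^n$ onto $b^\perp$. Then $\|u-u^n\|<\epsilon_n/2$.

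Apply Lemma 4.3 with $p=p^{n+1}$, for the moment without stopping. By (4.2), the iterates stay within $\tau R_n(x^{k_n})$ of the segment from $x^{k_n}$ to $x^{k_n}-R_n(x^{k_n})b$. They converge to a point $y$ within the same distance of its endpoint. So, for small $\tau$:

* the iterates lie in $U_n$, and the vectors $x^k-x^{k+1}$ have directions of type $\tilde b^n$;
* the normals $v^k=u-\tau_kb$ are of type $\tilde u^n$;
* $\|y-p^{n+1}\|<\epsilon_{n+1}'$.

By (4.1) and (4.2), $\langle v^k,x^i-x^k\rangle<0$ for all $i<k$. When choosing $d_k$, we can therefore also require
$$d_k\le\delta,\qquad\langle v^k,x^i-x^k\rangle+d_k\le0\quad(i<k). \tag{4.4}$$

Now choose $\eta^{n+1}$ such that $(y,A^*\eta^{n+1})$ is suitable for stage $n+1$. End stage $n$ at a large even index $k_{n+1}$, and set
$$\kappa_{n+1}=\kappa_n\,R_n(x^{k_{n+1}})/R_{n+1}(x^{k_{n+1}}).$$
As $k_{n+1}\to\infty$, the pair $(x^{k_{n+1}},A^*\eta^{n+1})$ becomes suitable and $\kappa_{n+1}$ tends to $0$ through positive values. We can thus arrange that
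$$\kappa_{n+1}\|\eta^{n+1}\|\le1,\qquad\kappa_{n+1}\le\tfrac12\kappa_n\langle b^n,b^{n+1}\rangle, \tag{4.5}$$
and that $\chi_{n+1}\le\chi_i$ at the finitely many iterates of each stage $i<n$. This completes the recursion. The resulting sequence follows the polygon.

By (a) and (4.5), $\chi_n-\chi_{n+1}$ is nonincreasing along stages $n$ and $n+1$. It vanishes at $x^{k_{n+1}}$. Consequently, in stage $n$, we have $\chi_n\ge\chi_{n\pm1}$. In that stage we also have $\chi_n\ge\chi_i$ for $i\ge n+2$ by construction, and $\chi_n>0>\chi_i$ for $i\le n-2$ by (b). Therefore the $1$-Lipschitz convex function
$$q(y)=\sup_n\kappa_n\langle\eta^n,y-Ap^{n+1}\rangle$$
admits all the prescribed half-spaces $Q_j^k$. Moreover, $q(Az)=q(0)\le0$, by (b) and $p^i\rightharpoonup0$.

By (4.4) and (d), Lemma 4.2 applies with $y^k=x^k$. It gives a function $h$ that admits all the prescribed half-spaces $C^k_{[k]}$. With $c_i=h$ and $q_j=q$ for all $i,j$, we have $z\in S$ and a run with $x^k\rightharpoonup0\notin S$. □

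In Examples 4.2 and 4.3, $S=\{z\}$ and $d(x,S)\le c_1(x)$ for all $x$. So even a global error bound for the whole system cannot replace the condition on proper subsystems in (A3′).

## 5. Conclusion

For consistent problems with continuous convex constraints, the algorithm of Zhang and Li converges weakly to a solution under (A3′), which is strictly weaker than their boundedness assumption. Theorem 3.2 identifies, for every operator $A$, all $t$ and $r$, and all admissible parameters, whether either half of that assumption can simply be deleted. This classification concerns all problems and all subgradient selections for the given $A$, $t$ and $r$. For an individual problem, (A3′) is sufficient, and we do not claim that it is necessary.
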